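\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cls}{\mathrm{cls}}
\newcommand{\LL}{\mathrm{LL}}

\begin{document}
\title{Efficient Nonparametric Regression under Cluster Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When cluster sizes grow, within-cluster dependence adds a term to the asymptotic variance of the local linear estimator. We construct a feasible, asymptotically normal estimator with the same centering whose variance is strictly smaller whenever that term is nonzero. For regressors that are conditionally i.i.d.\ within clusters, we compute its variance exactly and show that it is the local minimax bound under Gaussian errors. The results allow any dimension, cluster-level regressors, and mixtures of bounded and growing clusters. If the average cluster is small relative to the inverse volume of the smoothing window, the additional term disappears, and the efficient variance is no larger than under independent sampling.
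\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Economic data often arrive in groups, such as schools or villages, that are independent of one another but internally dependent. When the groups are small, a kernel window rarely contains two members of the same group, and the dependence does not affect kernel regression to first order. When they are large, it does.

Shimizu (2024, Theorems 5 and 9) quantifies the effect. Suppose that $n$ observations fall into $G$ clusters of sizes $n_g$, with $a$ individual-level regressors, $c$ cluster-level regressors, and $d=a+c$. If $\max_g n_gh^a=O(1)$, $\max_gn_g^4/n\to0$, $h^a\sum_gn_g^2/n\to\lambda$, and further conditions hold, then the local linear estimator at $x=(t,z)$ satisfies $\sqrt{nh^d}\{\widehat m_\LL(x)-m(x)-h^2B_\LL(x)\}\overset{d}{\to}\mathrm N(0,V_\LL)$, where
\begin{equation}\label{VLL}
V_\LL=\frac{R_k^d\,\sigma^2(x)}{f(x)}+\frac{\lambda R_k^c\,f_2(t,t;z)\,\sigma(t,t;z)}{f(x)^2}.
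\end{equation}
Here $f_2$ and $\sigma(\cdot,\cdot\,;\cdot)$ are the joint regressor density and the error covariance of two members of a cluster. The Nadaraya--Watson estimator has the same variance.

This paper asks how much of \eqref{VLL} is unavoidable and gives three results. First, one feasible estimator has the same centering and a variance that never exceeds $V_\LL$, and the inequality is strict whenever the second term of \eqref{VLL} is nonzero (Theorem \ref{thm:dom}). Second, under a mixture model for the regressors, we find its exact variance (Theorem \ref{thm:clt}). This result does not bound the largest cluster, and it allows $\lambda=\infty$. Third, under Gaussian errors, no estimator based on the same data, linear or not, improves on this variance in the local minimax sense (Theorem \ref{thm:lb}).

Two special cases show the size of the gain. If $nh^a/G\to0$, the second term of \eqref{VLL} is removed and the first does not increase. If all clusters grow, $\sigma^2(x)$ is replaced by $\sigma^2(x)-\sigma(t,t;z)$, and the second term depends on cluster sizes only through their mean.

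\subsection*{Related literature}

For bounded clusters, Lin and Carroll (2000) show that conventional kernel estimating equations gain nothing from the correlation. Wang (2003) shows that a gain is available from cluster members outside the window; see also Chen, Fan and Jin (2008). Wang's paper is the closest precedent for ours, and our variance reduces to hers when all clusters have one fixed size.

For growing clusters, the distribution theory that we know of concerns estimators that do not exploit within-cluster contrasts. Zhang and Wang (2016, 2018) study local linear smoothers with one weight per cluster and optimize those weights. With equal cluster sizes their schemes coincide with the ordinary estimator. Lou and Wu (2026) obtain simultaneous bands for local linear smoothers. Noack, Olma and Rothe (2026) prove normality of the local linear estimator with a scalar regressor under weaker conditions than Shimizu's. Cai and Yuan (2011), Kassi and Patilea (2025), and Gupta and Sriperumbudur (2026) establish optimality in the sense of rates. We are not aware of an earlier exact efficiency bound for this problem with growing clusters.

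Several of our tools are borrowed. Choosing linear weights by constrained optimization follows Donoho (1994), Zubizarreta (2015), and Imbens and Wager (2019). The correction in Lemma \ref{lem:cal} is calibration in the sense of Deville and S\"arndal (1992). The small pilot sample follows Bickel (1982). The separation of within and between variation is that of random-effects generalized least squares (Maddala, 1971).

\medskip
Section \ref{sec:model} sets out the model. Section \ref{sec:est} defines the estimator and compares it with the local linear estimator. Section \ref{sec:var} gives its variance, Section \ref{sec:lb} gives the lower bound, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\section{\textbf{Cluster sampling}}\label{sec:model}

We observe $(Y_{gj},X_{gj})$ for $j\le n_g$ and $g\le G$. The sizes $n_g$ are nonrandom and may change with $n=\sum_gn_g$. Write $X_{gj}=(T_{gj},Z_g)\in\mathbb R^a\times\mathbb R^c$ with $a\ge1$ and $c\ge0$, and let $\X_g$ collect the regressors of cluster $g$. The model is
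\begin{gather}
Y_{gj}=m(X_{gj})+e_{gj},\qquad \E[e_{gj}\mid\X_g]=0,\label{m1}\\
\E[e_{gj}^2\mid\X_g]=\sigma^2(X_{gj}),\qquad \E[e_{gj}e_{gj'}\mid\X_g]=\sigma(T_{gj},T_{gj'};Z_g)\quad(j\ne j').\label{m2}
\end{gather}
Fix a compact rectangle $\cX=\cT\times\cZ$ with $x=(t,z)$ in its interior, and denote its points by $u=(t',z')$. The rectangle may be a small neighborhood of $x$ or the whole support. Only responses with $X_{gj}\in\cX$ are used, and \emph{vectors and matrices indexed by cluster members are restricted to those members}. Let $\Sigma_g$ be the conditional covariance matrix of the errors, and let $\phi(\X_g)$ be the vector of values $\phi(X_{gj})$. For a weight vector $v$, $|v|=\sum_j|v_j|$. The letter $C$ denotes positive constants that do not depend on $n$.

\begin{assumption}\label{as:dgp}
\textup{(i)} Clusters are independent, \eqref{m1}--\eqref{m2} hold, and $\E[e_{gj}^4\mid\X_g]\le C$ when $X_{gj}\in\cX$.

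\textup{(ii)} For $\ell\le4$, any $\ell$ distinct members of any cluster have the same joint density $f_\ell(t_1,\dots,t_\ell;z')$, which is continuous on $\cT^\ell\times\cZ$. The densities $f=f_1$ and $f_2$ are positive there.

\textup{(iii)} On $\cX$, $m$ is twice continuously differentiable and $\sigma^2(\cdot)$ is Lipschitz. The function $\sigma(\cdot,\cdot\,;\cdot)$ is Lipschitz on $\cT^2\times\cZ$, and the eigenvalues of $\Sigma_g$ are at least $C^{-1}$.
\end{assumption}

Let $k$ be a bounded symmetric density on $[-1,1]$ and $R_k=\int k^2$. Let $K_h$ and $K_h^\cls$ be the products of $d$ and $c$ copies of $h^{-1}k(\cdot/h)$. Define
\[
r^2=r_n^2=\frac1{nh^d}+\frac1{Gh^c},\qquad N=h^{-a}+\frac nG,\qquad\text{so that}\quad r^2=\frac{N}{nh^c}.
\]

\begin{assumption}\label{as:size}
\textup{(i)} $h\to0$, $h^2=O(r)$, and $r\log(1/h)=O(1)$.

\textup{(ii)} $\lim_{M\to\infty}\limsup_{n\to\infty}n^{-1}\sum_gn_g\mathbf 1\{n_g>MN\}=0$.
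\end{assumption}

\begin{rem}
By Markov's inequality, Assumption \ref{as:size}(ii) holds if $h^a\sum_gn_g^2/n=O(1)$. It also holds if the cluster sizes have a bounded coefficient of variation, however large they are.

Shimizu's conditions imply Assumption \ref{as:size}. They give $r^2\asymp1/(nh^d)$ and $nh^{d+4}=O(1)$. His condition (10) forces his moment index to be at least $4$, which means eight error moments, and his (11) then gives $nh^d\ge C^{-1}n^{1/3}$. For small $\cX$, Assumption \ref{as:dgp} follows from the conditions that he uses for feasible inference, except for the eigenvalue bound. Noack, Olma and Rothe (2026) also impose that bound.
\end{rem}

We center estimators at
\[
\theta_n(m)=\int K_h(u-x)\,m(u)\,du=m(x)+h^2B_\LL(x)+o(h^2),
\]
where $B_\LL(x)=\frac12\int v^2k(v)\,dv\sum_q\partial_{qq}m(x)$ is the local linear bias. At a single fixed $m$, variance can be reduced artificially by oversmoothing (Tsybakov, 2009, Section 1.2.4). To exclude this, we prove our results along every sequence $m_n$ in
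\[
\cM_n(B)=\bigl\{m'\in C^2(\cX):\ \|m'-m\|_\infty\le Br,\ \ \|\nabla^2(m'-m)\|_\infty\le Br/h^2\bigr\},
\]
holding the law of the regressors and errors unchanged. When $h^2\asymp r$, these functions lie in a fixed $C^2$ ball.

\section{\textbf{A variance-minimizing estimator}}\label{sec:est}

Let $A=\log(1/r)$, $\cZ_h=z+[-h,h]^c$, and $\cS=\cT\times\cZ_h$. The estimator is computed in three steps.

\emph{Step 1.} Let $G_2$ be the number of clusters with $n_g\ge2$. If $G_2h^c<1/r$, delete these clusters and recompute $n$, $G$, and $r$. Then assign each cluster to a pilot sample independently with probability $1/A$.

\emph{Step 2.} Cut $\cT$ into congruent rectangular bins with sides of order $r^{1/(8a)}$, and use the pilot clusters with $Z_g\in\cZ_h$. On each bin, estimate $\sigma^2(\cdot)$ by the sample variance of $Y_{g1}$ over clusters with $T_{g1}$ in the bin. On each pair of bins, estimate $\sigma(\cdot,\cdot\,;\cdot)$ by the corresponding sample covariance of $(Y_{g1},Y_{g2})$. Empty averages are zero. For each other cluster with $Z_g\in\cZ_h$, let $\widehat\Sigma_g$ be a positive semidefinite matrix nearest to the plug-in matrix in the maximum-entry norm.

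\emph{Step 3.} Cut $\cS$ into congruent rectangular cells with sides between $h/(2A)$ and $h/A$, and let $\mathcal P$ be the space of functions that are affine on each cell. Let $\cW$ be the set of arrays $w=(w_{gj})$ that vanish on pilot clusters and for $X_{gj}\notin\cS$, and that satisfy
\begin{equation}\label{W}
\sum_gw_g^\top\phi(\X_g)=\theta_n(\phi)\ \ \text{for all }\phi\in\mathcal P,\qquad\sum_g|w_g|\le A,\qquad\sum_g|w_g|^4\le A^{3d+1}r^6.
\end{equation}
Let $\widehat w$ be the minimizer of $\widehat Q(w)=\sum_gw_g^\top\widehat\Sigma_gw_g$ over $\cW$ with the smallest Euclidean norm. Set
\[
\widehat m(x)=\sum_{g,j}\widehat w_{gj}Y_{gj},\qquad\widehat s^{\,2}=\widehat Q(\widehat w).
\]
If $\cW$ is empty, set $\widehat w=0$.

\begin{rem}
Step 3 is a convex program. The first two constraints control the bias, and the third prevents any cluster from dominating. Observations outside the kernel window may receive weight, which lets the estimator subtract cluster effects.
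\end{rem}

\begin{thm}\label{thm:dom}
\textbf{(Improvement on the local linear estimator)} Suppose that Assumptions \ref{as:dgp} and \ref{as:size} hold, $\max_gn_gh^a=O(1)$, and $h^a\sum_gn_g^2/n\to\lambda$. Then, for every $B$ and every sequence of regression functions $m_n\in\cM_n(B)$,
\[
\frac{\widehat m(x)-\theta_n(m_n)}{\widehat s}\overset{d}{\longrightarrow}\mathrm N(0,1),\qquad nh^d\,\widehat s^{\,2}\le V_\LL-v_0+o_p(1).
\]
The constant $v_0$ is nonnegative, and it is positive whenever $\lambda\,\sigma(t,t;z)\ne0$.
\end{thm}

\section{\textbf{Asymptotic variance}}\label{sec:var}

An exact formula requires the joint law of the regressors in clusters of every size. We use a mixture structure of the kind discussed in Shimizu (2024, Remark 2).

\begin{assumption}\label{as:mix}
\textup{(i)} There are i.i.d.\ latent variables $U_g$, independent of $Z_g$, such that the $T_{gj}$ are i.i.d.\ with density $p(\cdot\mid Z_g,U_g)$ given $(Z_g,U_g)$. The function $(t',z')\mapsto p(t'\mid z',U_g)$ is positive and continuous on $\cX$, and its maximum has finite moments of all orders. The density $f_Z$ of $Z_g$ is positive and continuous on $\cZ$, with $f_Z=1$ if $c=0$.

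\textup{(ii)} For each $z'\in\cZ$, the kernel $\sigma(\cdot,\cdot\,;z')$ is positive semidefinite on $\cT$. Moreover, $\sigma_0:=\sigma(t,t;z)>0$, and $\tau^2(u):=\sigma^2(u)-\sigma(t',t';z')>0$ on $\cX$.

\textup{(iii)} For each $\ell$, $\nu_{\ell,n}:=\#\{g:n_g=\ell\}/G\to\nu_\ell$.
\end{assumption}

\begin{rem}
Part (ii) is the covariance structure of a cluster-specific random function plus idiosyncratic noise with variance $\tau^2$. Both of Shimizu's simulation designs satisfy (i) and (ii). Part (iii) always holds along subsequences, and $\nu_\infty:=1-\sum_\ell\nu_\ell$ is the limiting fraction of growing clusters.
\end{rem}

Let $H$ be the reproducing kernel Hilbert space of $\sigma(\cdot,\cdot\,;z)$ on $\cT$, and let $\sigma_t=\sigma(\cdot,t;z)$. For a cluster of size $\ell$, define a function $\iota_\ell$ and a self-adjoint operator $J_\ell$ on $H$ by
\[
\iota_\ell(u)=\E\bigl[(\Sigma_g^{-1})_{11}\mid X_{g1}=u\bigr],\qquad
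\langle\phi,J_\ell\phi\rangle_H=\E\bigl[\phi(\X_g)^\top\Sigma_g^{-1}\phi(\X_g)\mid Z_g=z\bigr].
\]
Functions on $\cT$ are regarded as functions on $\cX$ that are constant in $z'$. The Appendix shows that $\iota_\ell$ increases from $1/\sigma^2$ to $1/\tau^2$ and that $0\preceq J_\ell\preceq I$. Put $\bar\iota_n=n^{-1}\sum_gn_g\iota_{n_g}(x)$. If $\nu_\infty>0$, put
\[
\Lambda=\nu_\infty I+\sum_{\ell\ge1}\nu_\ell J_\ell,\qquad\phi^*=\Lambda^{-1}\sigma_t,\qquad\Gamma=\phi^*(t)=\langle\phi^*,\Lambda\phi^*\rangle_H\in[\sigma_0,\ \sigma_0/\nu_\infty].
\]
If $\nu_\infty=0$, put $\phi^*=0$ and $\Gamma=0$. Define
\begin{equation}\label{Vn}
V_n=\frac{R_k^d}{f(x)\,\bar\iota_n\,nh^d}+\frac{R_k^c\,\Gamma}{f_Z(z)\,Gh^c}.
\end{equation}

\begin{thm}\label{thm:clt}
\textbf{(Asymptotic normality)} Suppose that Assumptions \ref{as:dgp}--\ref{as:mix} hold. Then $V_n\asymp r^2$, and for every $B$ and every sequence of regression functions $m_n\in\cM_n(B)$,
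\[
\frac{\widehat m(x)-\theta_n(m_n)}{\sqrt{V_n}}\overset{d}{\longrightarrow}\mathrm N(0,1),\qquad\frac{\widehat s^{\,2}}{V_n}\overset{p}{\longrightarrow}1.
\]
In particular, for fixed $m$, $\{\widehat m(x)-m(x)-h^2B_\LL(x)\}/\widehat s\overset{d}{\to}\mathrm N(0,1)$.
\end{thm}

\begin{cor}\label{cor}
Under the same assumptions:

\textup{(i)} If $nh^a/G\to0$, then $nh^dV_n=R_k^d/\{f(x)\bar\iota_n\}+o(1)\le R_k^d\sigma^2(x)/f(x)+o(1)$.

\textup{(ii)} If $\nu_\infty=1$, then
\[
V_n=\left\{\frac{R_k^d\,\{\sigma^2(x)-\sigma(t,t;z)\}}{f(x)\,nh^d}+\frac{R_k^c\,\sigma(t,t;z)}{f_Z(z)\,Gh^c}\right\}(1+o(1)).
\]
\end{cor}

Part (i) applies, for example, when half of the observations are singletons and half lie in clusters of size about $h^{-a}$. Then $\lambda>0$, so the local linear variance is above its i.i.d.\ value, while $V_n$ is strictly below it. Contrasts within large clusters reveal the local shape of $m$ free of cluster effects, and the many small clusters reveal its level.

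In part (ii), the second term is at most its counterpart in \eqref{VLL}, because $n/G\le\sum_gn_g^2/n$ and $f(x)^2\le f_2(t,t;z)f_Z(z)$. Consider Shimizu's Setup 1 with $\rho_X=\rho_e=0.5$, $x=0.75$, and equal growing cluster sizes. The first term of \eqref{VLL} is then halved, and the second is divided by about $1.39$.

\begin{rem}
If $\cX$ is the whole support and the errors follow a homoskedastic random-intercept model, then
\[
\iota_\ell=\frac1{\tau^2}\Bigl(1-\frac{\sigma_0}{\tau^2+\ell\sigma_0}\Bigr),\qquad
\frac1\Gamma=\frac{\nu_\infty}{\sigma_0}+\sum_{\ell\ge1}\frac{\ell\,\nu_\ell}{\tau^2+\ell\sigma_0}\quad(\nu_\infty>0).
\]
\end{rem}

\section{\textbf{Efficiency bound}}\label{sec:lb}

In this section, $\widetilde m$ ranges over all possibly randomized functions of the regressors and of the responses with $X_{gj}\in\cX$. It may use the true design distribution and covariance functions. Let $\Phi$ be the standard normal distribution function.

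\begin{thm}\label{thm:lb}
\textbf{(Local asymptotic minimax bound)} Suppose that Assumptions \ref{as:dgp}--\ref{as:mix} hold, $\sigma(\cdot,\cdot\,;\cdot)$ is twice continuously differentiable, and the errors are jointly Gaussian given the regressors. Then, for every $v>0$,
\[
\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup_{\widetilde m}\ \inf_{m'\in\cM_n(B)}\mathbb P_{m'}\Bigl(|\widetilde m-\theta_n(m')|\le v\sqrt{V_n}\Bigr)\le2\Phi(v)-1.
\]
\end{thm}

By Theorem \ref{thm:clt}, $\widehat m(x)$ attains this bound for every $v$ and every $B$.

\begin{rem}
Assumption \ref{as:size}(ii) cannot be dropped from Theorem \ref{thm:clt}, for any estimator. Take $d=a=1$, $h=n^{-1/5}$, $\cT=[1,2]$, and Gaussian errors with $\sigma(t_1,t_2)=\min(t_1,t_2)$. Let there be $n/2$ singletons and one cluster of size $n/2$. Let $\delta_n=2\sigma^2(x)\widetilde K_h(\cdot-x)/\{nf(x)\}$, with $\widetilde K_h$ as in the proof of Lemma \ref{lem:dual}. By \eqref{split} below, the large cluster carries information at most $\int(\delta_n')^2=O(r^4/h)=o(r^2)$ in this direction. The proof of Theorem \ref{thm:lb} then gives the variance bound $2R_k\sigma^2(x)/\{f(x)nh\}$. Its ratio to \eqref{Vn} tends to $1+\sigma^2(x)/\tau^2(x)$.
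\end{rem}

\section{\textbf{Conclusion}}\label{sec:con}

Part of the cost of growing clusters in kernel regression, and sometimes all of it, is due to the estimator. The unavoidable variance is \eqref{Vn}, and it can be attained without knowing the design or the covariance. The optimality statement concerns a given kernel and bandwidth, an interior point, and Gaussian errors. Boundary points, further gains under non-Gaussian errors, and finite-sample performance are not studied here.

\appendix

\section{\textbf{Proofs for main results}}

We first state the technical lemmas, which are proved in Appendix \ref{app:lem}. Assumptions \ref{as:dgp} and \ref{as:size} are in force throughout, and $n$ is large.

Consider a subsequence on which Step 1 deletes clusters. The deleted clusters of size at most $MN$ contain at most $MNG_2\le Mrn$ observations. By Assumption \ref{as:size}(ii), only $o(n)$ observations are deleted in all. Then $\lambda=0$ in Theorem \ref{thm:dom}, $\nu_1=1$ in Theorem \ref{thm:clt}, and deletion changes $n$, $r$, and $V_n$ by factors $1+o(1)$. In proving these theorems we may therefore assume that $G_2=0$ or $G_2h^c\ge1/r$.

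Let $Q(w)=\sum_gw_g^\top\Sigma_gw_g$. Then $Q^{1/2}$ is a norm and $Q(w)\le C\sum_g|w_g|^2$. A random array $w$ has \emph{mean density} $\rho$ if $\sum_g\E[w_g^\top\phi(\X_g)]=\int\rho\phi$ for every bounded $\phi$. Call $w$ \emph{admissible} if it vanishes outside $\cS$, the pairs $(\X_g,w_g)$ are independent across clusters and independent of the pilot assignment, its mean density is $K_h(\cdot-x)$, and
\begin{equation}\label{adm}
\sum_g\E|w_g|=O(1),\qquad\sum_g\E|w_g|^4=O(r^6).
\end{equation}
H\"older's inequality then gives $\sum_g\E|w_g|^2=O(r^2)$. Admissible arrays are used only for comparison, so they may depend on $U_g$ and on unknown parameters.

For $w\in\cW$ and bounded $\phi$, \eqref{W} gives
\begin{equation}\label{bal}
\Bigl|\sum_gw_g^\top\phi(\X_g)-\theta_n(\phi)\Bigr|\le(A+1)\inf_{\phi'\in\mathcal P}\sup_{\cS}|\phi-\phi'|.
\end{equation}
Let $O_g$ be the number of members of cluster $g$ in $\cX_h=x+[-h,h]^d$.

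\begin{lem}\label{lem:count}
For $M\ge1$ and $q\in\{1,2,4\}$, $\sum_{g:n_g\le MN}\E\{O_g/(nh^d)\}^q\le CM^{q-1}r^{2q-2}$.
\end{lem}

\begin{lem}\label{lem:pilot}
Along every $m_n\in\cM_n(B)$, $\sup_{w\in\cW}|\widehat Q(w)-Q(w)|=o_p(r^2)$.
\end{lem}

\begin{lem}\label{lem:cal}
If $w$ is admissible, then $\mathbb P(\cW\ne\emptyset)\to1$ and $Q(\widehat w)\le\E Q(w)+o_p(r^2)$.
\end{lem}

\begin{lem}\label{lem:clt}
If $\mathbb P(\cW\ne\emptyset)\to1$ and $r^2/Q(\widehat w)=O_p(1)$, then $\widehat s^{\,2}/Q(\widehat w)\overset p\to1$ and $\{\widehat m(x)-\theta_n(m_n)\}/\widehat s\overset d\to\mathrm N(0,1)$.
\end{lem}

The remaining lemmas also use Assumption \ref{as:mix}. For a signed measure or density $\mu$ on $\cT$, write
\[
\|\mu\|_g^2=\iint\sigma(t_1,t_2;Z_g)\,\mu(dt_1)\mu(dt_2),\qquad\sigma[\mu]=\int\sigma(\cdot,t';z)\,\mu(dt')\in H.
\]
Identifying a vector $v$ with point masses $v_j$ at $T_{gj}$, we have $v^\top\Sigma_gv=\sum_j\tau^2(X_{gj})v_j^2+\|v\|_g^2$. Let $H_g$ be the reproducing kernel Hilbert space of $\sigma(\cdot,\cdot\,;Z_g)$. In the identity $y^\top\Sigma_g^{-1}y=\sup_v(2v^\top y-v^\top\Sigma_gv)$, maximize the two parts separately. For $\delta=b+\phi$, this gives
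\begin{equation}\label{split}
\delta(\X_g)^\top\Sigma_g^{-1}\delta(\X_g)\le\sum_j\frac{b(X_{gj})^2}{\tau^2(X_{gj})}+\|\phi(\cdot,Z_g)\|_{H_g}^2.
\end{equation}
In particular, $0\preceq J_\ell\preceq I$.

By Assumption \ref{as:size}(ii), there is $M$ such that $n/2\le LG+MN\,\#\{g:n_g>L\}$ for all $L$ and large $n$. Divide by $GN$, let $n\to\infty$, and then let $L\to\infty$. This shows that
\begin{equation}\label{nu0}
\nu_\infty=0\quad\Longrightarrow\quad\frac1{Gh^c}=\frac{n}{GN}\,r^2=o(r^2).
\end{equation}
Since $\Gamma\ge\sigma_0$ when $\nu_\infty>0$, we have $V_n\asymp r^2$ in all cases.

\begin{lem}\label{lem:fixed}
\textup{(i)} Each $\iota_\ell$ is continuous on $\cX$, and $1/\sigma^2=\iota_1\le\iota_2\le\cdots\to1/\tau^2$ pointwise.

For the rest, consider one cluster of fixed size $\ell$. Let $b$ and $\psi$ be bounded functions vanishing outside $\cX_h$ and $\cZ_h$, respectively. Let $\phi$ be a fixed continuous function on $\cX$ with $\phi_z:=\phi(\cdot,z)\in H$.

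\textup{(ii)} The vector $\Sigma_g^{-1}b(\X_g)$ has mean density $\ell f\iota_\ell b+O(h^a\|b\|_\infty)\mathbf 1_{\cS}$.

\textup{(iii)} The vector $\psi(Z_g)\Sigma_g^{-1}\phi(\X_g)$ has mean density $\psi(z')f_Z(z')\zeta_\ell^\phi(u)$, where $\zeta_\ell^\phi$ is continuous and $\sigma[\zeta_\ell^\phi(\cdot,z)]=J_\ell\phi_z$.

\textup{(iv)} If $\|b\|_\infty=O(1/(nh^d))$, $\|\psi\|_\infty=O(1/(Gh^c))$, and $\delta=b+\psi\phi$, then
\[
\E\bigl[\delta(\X_g)^\top\Sigma_g^{-1}\delta(\X_g)\bigr]=\ell\int f\iota_\ell b^2+f_Z(z)\langle\phi_z,J_\ell\phi_z\rangle_H\int\psi^2+o(r^2/G).
\]
\end{lem}

\begin{lem}\label{lem:primal}
For every $\eta>0$ there is an admissible $w$ with $\E Q(w)\le V_n+\eta r^2$ for large $n$.
\end{lem}

\begin{lem}\label{lem:dual}
For every $\eta>0$ there are nonrandom functions $\delta_n$ such that, with $I_n=\sum_g\delta_n(\X_g)^\top\Sigma_g^{-1}\delta_n(\X_g)$,
\[
2\theta_n(\delta_n)-\E I_n\ge V_n-\eta r^2\quad\text{for large }n.
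\]
Moreover, $\|\delta_n\|_\infty=O(r^2)$, and the right side of \eqref{bal} is $o(r^2)$ for $\phi=\delta_n$. If $\sigma(\cdot,\cdot\,;\cdot)$ is twice continuously differentiable, then so is $\delta_n$, and $\|\nabla^2\delta_n\|_\infty=O(r^2/h^2)$.
\end{lem}

\subsection{Proof for Theorem \ref{thm:dom}}
\begin{proof}
Here $r^2\asymp1/(nh^d)$. By Lemma \ref{lem:count}, the array $\alpha_{gj}=K_h(X_{gj}-x)/\{nf(X_{gj})\}$ is admissible. A change of variables in the diagonal and off-diagonal terms gives $nh^d\,\E Q(\alpha)\to V_\LL$. Lemmas \ref{lem:pilot} and \ref{lem:cal} give the variance bound with $v_0=0$.

Let $\phi(u)=\Psi((u-x)/h)$, where $\Psi$ is smooth, has compact support, and equals one on $[-1,1]^d$. By \eqref{bal}, $\sum_g\widehat w_g^\top\phi(\X_g)=1+O(1/A)$ when $\cW\neq\emptyset$. Also $\sum_{g,j}\phi(X_{gj})^2=O_p(nh^d)$. The Cauchy--Schwarz inequality and the eigenvalue bound give $r^2/Q(\widehat w)=O_p(1)$. Lemma \ref{lem:clt} gives normality.

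Now suppose that $\lambda\sigma(t,t;z)\ne0$. Then $\max_gn_g\to\infty$. Also $n-G\ge C^{-1}n$, because $\lambda+o(1)=h^a\sum_gn_g(n_g-1)/n\le C(n-G)/n$. For $X_{gj}\in\cX$, define
\[
S_{gj}=\sum_{j'\ne j}\alpha_{gj'},\qquad v_{gj}=n_g^{-1}\sigma(T_{gj},t;Z_g)\bigl\{S_{gj}-\E[S_{gj}\mid X_{gj}]\bigr\}.
\]
We have $\E[v_{gj}\mid X_{gj}]=0$ and $|v_g|\le C|\alpha_g|+Cn_gh^ar^2\mathbf 1\{Z_g\in\cZ_h\}$. Thus $v$ has mean density zero and satisfies \eqref{adm}, and $\alpha-\epsilon v$ is admissible for each fixed $\epsilon$. Since $(\Sigma_g\alpha_g)_j=\sigma^2(X_{gj})\alpha_{gj}+\{\sigma(T_{gj},t;Z_g)+O(h)\}S_{gj}$,
\begin{equation}\label{cross}
\sum_g\E[v_g^\top\Sigma_g\alpha_g]=\sum_g\int_{\cS}\sigma(t',t;z')^2\operatorname{Var}(S_{g1}\mid X_{g1}=u)f(u)\,du+O(hr^2).
\end{equation}
Uniformly in $u\in\cS$ and $g$, the conditional variance equals
\[
\frac{K_h^\cls(z'-z)^2(n_g-1)}{n^2f(x)^2}\left[h^{-a}\Bigl\{\frac{R_k^af_2(t',t;z)}{f(t',z)}+o(1)\Bigr\}+(n_g-2)\{D(t')+o(1)\}\right],
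\]
where $D(t')=f_3(t',t,t;z)/f(t',z)-\{f_2(t',t;z)/f(t',z)\}^2$.

We claim that $D\ge0$. For a fixed bounded $\chi$ supported in $\cT$, we have $\operatorname{Var}(\sum_{j\ge2}\chi(T_{gj})\mid X_{g1})\ge0$ in arbitrarily large clusters. This forces $\operatorname{Cov}(\chi(T_{g2}),\chi(T_{g3})\mid X_{g1}=u)\ge0$ for almost every $u\in\cX$, and for every $u$ by continuity. Letting $\chi$ be a density that concentrates at $t$ proves the claim.

Since $n_gh^a=O(1)$, the square bracket is at least $C^{-1}h^{-a}$. Hence \eqref{cross} is at least $C^{-1}(n-G)/(n^2h^d)-O(hr^2)\ge C^{-1}r^2$. It follows that
\[
\E Q(\alpha-\epsilon v)\le\E Q(\alpha)-2\epsilon C^{-1}r^2+C\epsilon^2r^2.
\]
Choose a small $\epsilon>0$ and apply Lemmas \ref{lem:pilot} and \ref{lem:cal}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:clt}}
\begin{proof}
Lemmas \ref{lem:cal} and \ref{lem:primal} give $\mathbb P(\cW\ne\emptyset)\to1$ and $Q(\widehat w)\le V_n+o_p(r^2)$. For the reverse inequality, take $\delta_n$ from Lemma \ref{lem:dual} and put $\Theta_n=2\theta_n(\delta_n)-I_n$. When $\cW\ne\emptyset$,
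\[
Q(\widehat w)\ge2\sum_g\widehat w_g^\top\delta_n(\X_g)-I_n=\Theta_n+o(r^2).
\]
Hence $(\Theta_n-V_n)_+/r^2=o_p(1)$. This ratio is bounded because $I_n\ge0$, so its mean tends to zero. Therefore
\[
\E(V_n-\Theta_n)_+=V_n-\E\Theta_n+\E(\Theta_n-V_n)_+\le\eta r^2+o(r^2).
\]
By Markov's inequality, $\mathbb P(Q(\widehat w)<V_n-2\sqrt\eta\,r^2)\le\sqrt\eta+o(1)$. Since $\eta$ is arbitrary, $Q(\widehat w)/V_n\overset p\to1$, and Lemma \ref{lem:clt} applies. The last statement follows from $h^2=O(r)$.
\end{proof}

\subsection{Proof for Corollary \ref{cor}}
\begin{proof}
In (i), the second term of \eqref{Vn} is $o(1/(nh^d))$, and $\bar\iota_n\ge1/\sigma^2(x)$. In (ii), $\Lambda=I$, so $\Gamma=\sigma_0$. For each $L$, clusters of size at most $L$ contain $o(G)=o(n)$ observations, so $\bar\iota_n\to1/\tau^2(x)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lb}}
\begin{proof}
We use the standard Gaussian-prior argument. Take $\delta_n$ from Lemma \ref{lem:dual} with $\eta$ small, so that $\vartheta:=\theta_n(\delta_n)>0$. Let $m'=m+s\delta_n$ with $s\sim\mathrm N(0,1/(\eta r^2))$. Given the data, $s$ is normal with variance $1/(I_n+\eta r^2)$. For any $\widetilde m$, the posterior probability of $|\widetilde m-\theta_n(m')|\le v\sqrt{V_n}$ is thus at most
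\[
2\Phi\bigl(v\sqrt{V_n(I_n+\eta r^2)}/\vartheta\bigr)-1.
\]
This expression is concave in $I_n$. With $y=\E I_n+\eta r^2$, we have $\vartheta^2/y\ge2\vartheta-y\ge V_n-2\eta r^2$. By Jensen's inequality, the prior average of the probability in the theorem is at most $2\Phi(v(1-2\eta r^2/V_n)^{-1/2})-1$.

By Lemma \ref{lem:dual}, $m'\in\cM_n(B)$ whenever $|s|\le B/(C_\eta r)$, for a constant $C_\eta$. The prior probability of this event does not depend on $n$ and tends to one as $B\to\infty$. Let $n\to\infty$, then $B\to\infty$, and then $\eta\to0$.
\end{proof}

\section{\textbf{Proofs for technical lemmas}}\label{app:lem}

\subsection{Proof for Lemma \ref{lem:count}}
\begin{proof}
For $\ell\le4$, the $\ell$th factorial moment of $O_g$ is at most $Ch^c(n_gh^a)^\ell$. Since $Nh^a\ge1$, we get $\E O_g^q\le Cn_gh^d(MNh^a)^{q-1}$ when $n_g\le MN$. Sum over $g$ and use $Nh^a/(nh^d)=r^2$.
\end{proof}

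\subsection{Proof for Lemma \ref{lem:pilot}}
\begin{proof}
Suppose that $G_2h^c\ge1/r$; if $G_2=0$, no covariances are needed. There are $O(r^{-1/4})$ pairs of bins. The number of pilot clusters used for each pair is binomial with mean at least $C^{-1}r^{-3/4}/A$. By Chebyshev's inequality and the union bound, all counts exceed half their means with probability tending to one.

On that event, condition on the regressors and the pilot assignment. The averages of $e_{g1}$, $e_{g2}$, $e_{g1}e_{g2}$, $e_{g1}^2$, and $e_{g2}^2$ over a pair of bins have variance $O(Ar^{3/4})$. Uniformly over pairs, they are therefore within $O_p(A^{1/2}r^{1/4})$ of their conditional means. As the arguments range over the bins and $\cZ_h$, the functions $m_n$ and $\sigma(\cdot,\cdot\,;\cdot)$ vary by $O(r^{1/(8a)})$, because $h=O(r^{1/2})$ and $\|m_n-m\|_\infty\le Br$. Sample covariances are invariant to shifts, so all covariance estimates have error $O_p(r^{1/(8a)})$ uniformly. The same argument covers the variances, since $Gh^c\ge r^{-2}$.

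Because $\Sigma_g$ is positive semidefinite, the projection in Step 2 at most doubles the maximum-entry error. By \eqref{W} and H\"older's inequality, $\sum_g|w_g|^2\le A^{d+1}r^2$ on $\cW$. Hence $\sup_{\cW}|\widehat Q-Q|=O_p(r^{1/(8a)}A^{d+1}r^2)=o_p(r^2)$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:cal}}
\begin{proof}
Set $w_g=0$ on pilot clusters and divide the other $w_g$ by $1-1/A$. This preserves the mean density, \eqref{adm}, and independence across clusters, and it multiplies $\E Q(w)$ by $1+o(1)$. Since $\operatorname{Var}Q(w)\le C\sum_g\E|w_g|^4=O(r^6)$, we have $Q(w)=\E Q(w)+o_p(r^2)$. We construct $\Delta$ such that $w+\Delta\in\cW$ with probability tending to one and $Q(\Delta)=o_p(r^2)$. The result then follows from $\widehat Q(\widehat w)\le\widehat Q(w+\Delta)$ and Lemma \ref{lem:pilot}.

\textbf{Step 1}: The imbalance.
For cell $i$ with center $u_i$, let $P_i(u)=(1,A(u-u_i)^\top/h)^\top$ on the cell and $P_i(u)=0$ elsewhere. Let
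\[
D_i^g=\E\sum_jw_{gj}P_i(X_{gj})-\sum_jw_{gj}P_i(X_{gj}),\qquad D_i=\sum_gD_i^g=\theta_n(P_i)-\sum_{g,j}w_{gj}P_i(X_{gj}).
\]
Put $\varrho_g=\sum_i\|D_i^g\|\le C(|w_g|+\E|w_g|)$. Then $\sum_i\|D_i\|=O_p(1)$ and $\sum_g\E\varrho_g^2=O(r^2)$.

\textbf{Step 2}: The observations that carry the correction.
Let $j_g=\min\{n_g,\lfloor(A/h)^a\epsilon\rfloor\}$. Select a member of a non-pilot cluster if it is among the first $j_g$ members, lies in $\cS$, and shares its cell with no other of those $j_g$ members. Let $\omega_{gj}$ indicate selection, and let $o_{gi}\in\{0,1\}$ be the number of selected members of cluster $g$ in cell $i$.

Given $X_{gj}=u\in\cS$, the probability of sharing the cell is at most $Cj_g(h/A)^a\le1/2$ for a small fixed $\epsilon$. The mean density of $\omega$ on $\cS$ is thus within constant factors of $\sum_gj_g$. Put
\[
M_i=\sum_{g,j}\omega_{gj}P_i(X_{gj})P_i(X_{gj})^\top,\qquad E_n=(h/A)^d\sum_gj_g.
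\]
The eigenvalues of $\E M_i$ lie in $[C^{-1}E_n,CE_n]$. For a fixed $M$, half of the observations belong to clusters with $n_g\le MN$, and these clusters have $j_g\ge C^{-1}n_g/(Nh^a)$. Hence $E_n\ge C^{-1}A^{-d}r^{-2}$.

Each entry of $M_i$ is a sum over clusters of independent terms bounded by one, with total variance $O(E_n)$. The logarithm of the number of cells is $O(\log(1/h))$. Bernstein's inequality gives
\[
\max_i\|M_i-\E M_i\|=O_p(\epsilon_nE_n),\qquad\epsilon_n^2:=\log(1/h)/E_n=O(A^dr)\to0.
\]
In particular, $\max_i\|M_i^{-1}\|=O_p(E_n^{-1})$ and $\max_i\sum_go_{gi}=O_p(E_n)$.

\textbf{Step 3}: Feasibility.
Let $\Delta_{gj}=\omega_{gj}\sum_iP_i(X_{gj})^\top M_i^{-1}D_i$. Then $w+\Delta$ satisfies the equalities in \eqref{W}. Put $y_g=E_n^{-1}\sum_io_{gi}\|D_i\|$. Uniformly in $g$, $|\Delta_g|\le O_p(1)y_g$, while $\max_gy_g=O_p(E_n^{-1})$ and $\sum_gy_g=O_p(1)$. Thus $\sum_g|\Delta_g|=O_p(1)$ and $\sum_g|\Delta_g|^4=O_p(A^{3d}r^6)$. Together with \eqref{adm} and $A\to\infty$, this gives $\mathbb P(w+\Delta\in\cW)\to1$.

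\textbf{Step 4}: The cost.
Let $\bar\Delta$ be $\Delta$ with $\E M_i$ in place of $M_i$. Then
\[
Q(\Delta-\bar\Delta)=O_p(\epsilon_n^2)\sum_gy_g^2=O_p(\epsilon_n^2/E_n)=O_p(A^{2d}r^3)=o_p(r^2).
\]
Write $\bar\Delta_g=\sum_{g'}\bar\Delta_g^{g'}$, where $\bar\Delta_g^{g'}$ uses $D_i^{g'}$ in place of $D_i$. By the Cauchy--Schwarz inequality,
\[
|\bar\Delta_g^{g'}|^2\le CE_n^{-2}\varrho_{g'}\sum_io_{gi}\|D_i^{g'}\|.
\]
Given cluster $g$, the terms with $g'\ne g$ are independent and centered, so their cross products have mean zero. Therefore
\[
\E Q(\bar\Delta)\le\frac C{E_n^2}\sum_g\E\varrho_g^2+\frac C{E_n^2}\sum_{g'}\sum_i\E\bigl[\varrho_{g'}\|D_i^{g'}\|\bigr]\sum_{g\ne g'}\E o_{gi}\le\frac C{E_n}\sum_g\E\varrho_g^2=o(r^2).\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:clt}}
\begin{proof}
The first claim follows from Lemma \ref{lem:pilot}. Since $\|\nabla^2m_n\|_\infty=O(r/h^2)$, \eqref{bal} gives $\sum_g\widehat w_g^\top m_n(\X_g)-\theta_n(m_n)=O(r/A)$ when $\cW\ne\emptyset$. Condition on the regressors, the pilot assignment, and the pilot responses. The variables $\sum_j\widehat w_{gj}e_{gj}$ are then independent and centered, with total variance $Q(\widehat w)$. By Minkowski's inequality, their fourth moments sum to at most $C\sum_g|\widehat w_g|^4\le CA^{3d+1}r^6=o_p(Q(\widehat w)^2)$. Lyapunov's theorem applies conditionally, and bounded convergence removes the conditioning.
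\end{proof}

\subsection{Proof for Lemma \ref{lem:fixed}}
\begin{proof}
Given $X_{g1}=u$, the law of $U_g$ is reweighted in proportion to $p(t'\mid z',U_g)$. Given $U_g$ as well, the other members are i.i.d.\ from $p(\cdot\mid z',U_g)$. Define
\[
\zeta_\ell^\phi(u)=\ell\,\frac{f(u)}{f_Z(z')}\,\E\bigl[(\Sigma_g^{-1}\phi(\X_g))_1\mid X_{g1}=u\bigr].
\]
Split the expectation according to which members fall in $\cT$. Since $\|\Sigma_g^{-1}\|\le C$, dominated convergence shows that $\zeta_\ell^\phi$ and $\iota_\ell$ are continuous.

For (i), $1/(\Sigma_g^{-1})_{11}=\min\{v^\top\Sigma_gv:v_1=1\}$. This lies in $[\tau^2(u),\sigma^2(u)]$ and cannot increase when members are added. As $p>0$, an infinite sequence of members almost surely visits every neighborhood of $t'$ in $\cT$ infinitely often. Giving weight $-1/q$ to $q$ members within distance $\epsilon$ of $t'$ yields $v^\top\Sigma_gv\le\tau^2(u)+C/q+C\epsilon$. Monotone convergence completes (i).

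The mean density in (ii) is $\ell f(u)\E[(\Sigma_g^{-1}b(\X_g))_1\mid X_{g1}=u]$. The diagonal entry gives the main term. Any other member lies in $\cX_h$ with conditional probability $O(h^a)\mathbf 1_{\cS}(u)$, which gives the remainder.

The density in (iii) follows in the same way. For $\phi'\in H$, the reproducing property gives $\langle\phi',\sigma[\zeta_\ell^\phi(\cdot,z)]\rangle_H=\int\phi'\zeta_\ell^\phi(\cdot,z)=\langle\phi',J_\ell\phi_z\rangle_H$.

For (iv), expand the quadratic form. Integrate $b$ against the density in (ii), and $2b+\psi\phi$ against the density in (iii). Apart from the two stated terms, this leaves $o(\int\psi^2)=o(r^2/G)$ and
\[
O\bigl(h^{d+a}\|b\|_\infty^2+h^d\|b\|_\infty\|\psi\|_\infty\bigr)=O\bigl(1/(Gnh^c)\bigr)=o(r^2/G).\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:primal}}
\begin{proof}
It suffices to obtain $V_n+C\eta r^2$ for small $\eta$. In this proof $C$ does not depend on $\eta$, while $O(\cdot)$ and $o(\cdot)$ may.

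\textbf{Step 1}: The constants.
Let $F_g=\{\min_{\cX}p(\cdot\mid\cdot,U_g)\ge1/M\}$, $\pi=\mathbb P(F_g)$, and $f^M(u)=f_Z(z')\E[p(t'\mid z',U_g)\mathbf 1_{F_g}]$, which is continuous. Choose $M\ge1$ so that the upper limit in Assumption \ref{as:size}(ii) is below $\eta$, $\pi\ge1-\eta$, and $f^M(x)\ge(1-\eta)f(x)$. Let $\chi$ be the uniform density on a cube in $\cT$ centered at $t$ with side at most $\eta^2/M$. Choose $L_0$ with $\sum_{L_0<\ell<\infty}\nu_\ell\le\eta$. An integer $L\ge\max(L_0,1/\eta)$ is fixed in Step 4.

Call a cluster \emph{small} if $n_g\le L^2$ and \emph{large} otherwise. A large cluster is \emph{moderate} if $n_g\le MN$. The last $L$ members of a large cluster are \emph{reserved}. Let $\bar\nu_n$ be the fraction of large clusters, so that $\liminf\bar\nu_n\ge\nu_\infty$.

\textbf{Step 2}: The weights.
Define
\[
D^{\mathrm s}=\sum_{\text{small}}n_gf\iota_{n_g},\qquad D^{\mathrm m}=\sum_{\text{moderate}}(n_g-L)\frac{f^M}{\tau^2},\qquad b=\frac{K_h(\cdot-x)}{D^{\mathrm s}+D^{\mathrm m}}.
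\]
By Step 1 and Lemma \ref{lem:fixed}(i), $D^{\mathrm s}+D^{\mathrm m}\ge(1-C\eta)nf(x)\bar\iota_n$ on $\cX_h$ for large $n$. Hence $0\le b\le C/(nh^d)$, and
\begin{equation}\label{within}
\int b^2(D^{\mathrm s}+D^{\mathrm m})\le\frac{(1+C\eta)R_k^d}{f(x)\bar\iota_nnh^d}.
\end{equation}
Let $\alpha_{gj}=\mathbf 1_{F_g}b(X_{gj})/\tau^2(X_{gj})$ for unreserved members of moderate clusters, and $\alpha_{gj}=0$ otherwise. If $\nu_\infty=0$, let $\psi=0$ and $\beta_g=0$. If $\nu_\infty>0$, let $\psi(z')=K_h^\cls(z'-z)/\{Gf_Z(z')\}$, and for large clusters let
\[
\beta_g(t')=\frac{\mathbf 1_{F_g}\psi(Z_g)}{\pi\bar\nu_n}\Bigl\{\chi(t')-\sum_{\ell\le L_0}\nu_{\ell,n}\zeta_\ell^{\phi^*}(t',Z_g)\Bigr\},\qquad t'\in\cT.
\]
Put $\xi_g=\beta_g-|\alpha_g|\chi$, which vanishes off $F_g$. In a small cluster, take
\[
w_g=\Sigma_g^{-1}\bigl(b+\mathbf 1\{n_g\le L_0\}\psi\phi^*\bigr)(\X_g).
\]
In a large cluster, take $w_{gj}=\alpha_{gj}$ for unreserved members and $w_{gj}=\xi_g(T_{gj})/\{Lp(T_{gj}\mid Z_g,U_g)\}$ for reserved members. Given $Z_g$, $U_g$, and the unreserved regressors, the reserved weights are $L$ i.i.d.\ point masses whose sum has mean $\xi_g(t')\,dt'$.

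\textbf{Step 3}: Admissibility.
By Lemma \ref{lem:fixed}(ii), the terms $\Sigma_g^{-1}b(\X_g)$ and $\alpha_g$ together have mean density $K_h(u-x)+O(G/(nh^c))$ on $\cS$. Since $D^{\mathrm s}=O(G)$, the terms $-|\alpha_g|\chi$ contribute
\[
-\chi(t')\int(bD^{\mathrm m})(t'',z')\,dt''=-\chi(t')K_h^\cls(z'-z)+O(G/(nh^c)).
\]
By Lemma \ref{lem:fixed}(iii), the terms containing $\psi$ contribute exactly $\mathbf 1\{\nu_\infty>0\}\chi(t')K_h^\cls(z'-z)$. The mean density thus falls short of $K_h(\cdot-x)$ by a function supported in $\cS$,
\[
\rho(u)=\mathbf 1\{\nu_\infty=0\}\chi(t')K_h^\cls(z'-z)+O(G/(nh^c)).
\]
Let $w'$ give weight $\rho(X_{g1})/\{Gf(X_{g1})\}$ to the first member of each cluster. Then $w+w'$ has the required mean density, and $\E Q(w')\le C\int\rho^2/G=o(r^2)$ by \eqref{nu0} and $1/(nh^c)=o(r^2)$. Moreover,
\[
|w_g+w_g'|=O(1)\Bigl\{\frac{O_g\mathbf 1\{n_g\le MN\}}{nh^d}+\frac{\mathbf 1\{Z_g\in\cZ_h\}}{Gh^c}\Bigr\}.
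\]
By Lemma \ref{lem:count}, $w+w'$ is admissible. It remains to bound $\E Q(w)$.

\textbf{Step 4}: The variance.
In a large cluster, conditioning as in Step 2 and using $p\ge1/M$ on $F_g$ gives
\begin{equation}\label{large}
\E[w_g^\top\Sigma_gw_g]\le\E\sum_j\tau^2(X_{gj})\alpha_{gj}^2+\E\|\alpha_g+\xi_g\|_g^2+\frac{CM}L\E\|\xi_g\|_\infty^2.
\end{equation}
The first terms sum to $\int b^2D^{\mathrm m}$. By Lemma \ref{lem:count}, $\limsup_nr^{-2}\sum_g\E\|\xi_g\|_\infty^2$ is bounded by a constant that depends on $M$, $\chi$, and $L_0$, but not on $L$. Fix $L$ so that the last terms sum to at most $\eta r^2$ for large $n$.

For the middle terms, write $\alpha_g+\xi_g=(\alpha_g-|\alpha_g|\chi)+\beta_g$. The measure in parentheses has total mass zero and is supported in the cube of Step 1. Since $\sigma$ is Lipschitz, Lemma \ref{lem:count} gives
\[
\sum_g\E\bigl\|\alpha_g-|\alpha_g|\chi\bigr\|_g^2\le C\frac{\eta^2}M\sum_g\E|\alpha_g|^2\le C\eta^2r^2.
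\]
Put $\kappa_n=R_k^c/\{f_Z(z)Gh^c\}\le Cr^2$. If $\nu_\infty>0$, continuity and Lemma \ref{lem:fixed}(iii) give
\[
\sum_{\text{large}}\E\|\beta_g\|_g^2=\frac{\kappa_n}{\pi\bar\nu_n}\Bigl\{\Bigl\|\sigma[\chi]-\sum_{\ell\le L_0}\nu_\ell J_\ell\phi^*\Bigr\|_H^2+o(1)\Bigr\}.
\]
We have $\|\sigma[\chi]-\sigma_t\|_H\le C\eta$ and $\sigma_t=\Lambda\phi^*$, so the norm on the right is at most $\nu_\infty\|\phi^*\|_H+C\eta$. By the triangle inequality, the middle terms of \eqref{large} sum to at most $\kappa_n\nu_\infty\|\phi^*\|_H^2+C\eta r^2$. This bound also holds when $\nu_\infty=0$.

By Lemma \ref{lem:fixed}(iv), the small clusters contribute
\[
\int b^2D^{\mathrm s}+\kappa_n\sum_{\ell\le L_0}\nu_\ell\langle\phi^*,J_\ell\phi^*\rangle_H+o(r^2).
\]
Adding all terms and using \eqref{within} and the definition of $\Gamma$, we obtain $\E Q(w)\le V_n+C\eta r^2$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:dual}}
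\begin{proof}
Again it suffices to obtain $C\eta$ in place of $\eta$. Choose a smooth $\widetilde k$ supported in $(-1,1)$ with $\|\widetilde k-k\|_{L^2}\le\eta$, and form $\widetilde K_h$ and $\widetilde K_h^\cls$ from it. Kernel sections span a dense subspace of $H$. We can therefore choose a finite sum $\phi(u)=\sum_i\gamma_i\sigma(t',t_i;z')$ with $\|\phi_z-\phi^*\|_H\le\eta$, taking $\phi=0$ if $\nu_\infty=0$. Then $|\phi(x)-\Gamma|\le C\eta$, and $\|\phi(\cdot,Z_g)\|_{H_g}^2=\sum_{i,i'}\gamma_i\gamma_{i'}\sigma(t_i,t_{i'};Z_g)$ is continuous in $Z_g$. Define
\[
\delta_n(u)=\frac{\widetilde K_h(u-x)}{nf(x)\bar\iota_n}+\frac{\widetilde K_h^\cls(z'-z)}{Gf_Z(z)}\,\phi(u).
\]
The bounds on $\delta_n$ and $\nabla^2\delta_n$ follow from this formula. On each cell, approximate the kernels by affine functions and the Lipschitz function $\phi$ by a constant. The error is $O(r^2(A^{-2}+h/A))$, so the right side of \eqref{bal} is $o(r^2)$. A change of variables gives $\theta_n(\delta_n)\ge V_n-C\eta r^2$.

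Choose $L$ with $\iota_L(x)\ge(1-\eta)/\tau^2(x)$ and $\sum_{L<\ell<\infty}\nu_\ell\le\eta$. Apply Lemma \ref{lem:fixed}(iv) to clusters with $n_g\le L$ and \eqref{split} to the others. With $\widetilde R=\int\widetilde k^2$,
\begin{align*}
\E I_n&\le\frac{\widetilde R^d}{(1-\eta)f(x)\bar\iota_nnh^d}+\frac{\widetilde R^c}{f_Z(z)Gh^c}\Bigl\{\sum_{\ell\le L}\nu_\ell\langle\phi_z,J_\ell\phi_z\rangle_H+(\nu_\infty+\eta)\|\phi_z\|_H^2\Bigr\}+o(r^2)\\
&\le V_n+C\eta r^2.
\end{align*}
Hence $2\theta_n(\delta_n)-\E I_n\ge V_n-C\eta r^2$.
\end{proof}

\end{document}
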